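\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\Proof}{\par\noindent\textsc{Proof-} }
\newcommand{\Fin}{\hfill$\Box$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ls}{L^{\star}}

\title{Mixed formulations for parabolic inverse problems:\\ thresholds of well-posedness for exponential weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

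\begin{document}
\maketitle

\begin{abstract}
M\"unch and Souza reconstruct the solution of a linear parabolic equation in $\Omega\times(0,T)$ from an observation on $\omega\times(0,T)$ by a mixed formulation, with a weight $\rho_0$ on the observation and a weight $\rho$ on the equation. They prove well-posedness for bounded $\rho$ and leave the unbounded case open. We study $\rho=e^{\beta(x)/t^m}$ and $\rho_0=e^{\beta_0(x)/t^m}$, with continuous profiles $\beta,\beta_0\ge0$, for a symmetric $C^1$ diffusion and a bounded potential.

For $m=1$ in one space dimension, the formulation is well-posed if and only if $\beta\le\beta^*$, where $\beta^*$ is an explicit sup-inf convolution of $\beta_0|_\omega$. The same function is the threshold for the weighted norms in which the state is stably recovered. For $m=1$ in any dimension, we bound both thresholds from below and from above by sub- and supersolutions of an obstacle problem. We also characterize the positive $C^2$ profiles for which $\rho=e^{\beta/t}$, $\rho_0=t^{3/2}\rho$ give a well-posed formulation for every $\omega$. For $m>1$ and in any dimension, well-posedness is equivalent to $\max\beta\le\inf_\omega\beta_0$. For $0<m<1$, the inequality $\beta\le\beta_0$ on $\overline\omega$ is necessary, and it is sufficient when strict.
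\end{abstract}

\section{Introduction - Weighted mixed formulations for parabolic inverse problems}

Let $\Omega\subset\mathbb R^N$ be a bounded connected open set of class $C^2$, let $\omega\subset\Omega$ be open and nonempty, and let $T>0$. We put $Q_T:=\Omega\times(0,T)$, $\Sigma_T:=\partial\Omega\times(0,T)$, $q_T:=\omega\times(0,T)$ and consider the equation
\begin{equation}\label{heat}
Ly:=y_t-\nabla\cdot(c(x)\nabla y)+d(x,t)y=0\quad\text{in }Q_T,\qquad y=0\quad\text{on }\Sigma_T .
\end{equation}
Throughout, the matrix $c$ is symmetric, positive definite and of class $C^1$ on $\Ob$, and $d\in L^\infty(Q_T)$. The formal adjoint of $L$ is denoted by $\Ls$. The initial state is unknown, and $y$ has to be recovered from a possibly noisy measurement $y_{obs}$ on $q_T$.

M\"unch and Souza \cite{MS} minimize the $L^2(q_T)$-norm of $\rho_0^{-1}(y-y_{obs})$ under the constraint $\rho^{-1}Ly=0$. Their weights belong to the class $\mathcal R$ of continuous functions on $Q_T$ which have a positive lower bound and are bounded on $\Omega\times(\delta,T)$ for each $\delta>0$. The state is sought in the completion $\Y$ of $\Y_0:=\{y\in C^2(\overline{Q_T}):y=0\text{ on }\Sigma_T\}$ for the norm
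\[
\|y\|_\Y^2:=\|\rho_0^{-1}y\|^2_{L^2(q_T)}+\eta\|\rho^{-1}Ly\|^2_{L^2(Q_T)},
\]
where $\eta>0$ is fixed. The optimality system is the following mixed formulation: find $(y,\lambda)\in\Y\times L^2(Q_T)$ such that
\begin{equation}\label{mf}
\left\{
\begin{aligned}
\iint_{q_T}\rho_0^{-2}y\,\overline y+\iint_{Q_T}\rho^{-1}L\overline y\,\lambda&=\iint_{q_T}\rho_0^{-2}y_{obs}\,\overline y&&\forall\,\overline y\in\Y,\\
\iint_{Q_T}\rho^{-1}Ly\,\overline\lambda&=0&&\forall\,\overline\lambda\in L^2(Q_T).
\end{aligned}
\right.
\end{equation}
Their main result \cite[Theorem 2.1]{MS} states that \eqref{mf} is well-posed when $\rho$ is \emph{bounded}. For computations, however, one wants both weights to blow up exponentially at $t=0$, so that the exponentials cancel in $\rho^{-1}L(\rho_0\,\cdot)$. This case is left open in \cite[Remark 1]{MS}.

We address the question for the weights
\begin{equation}\label{weights}
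\rho=e^{\beta(x)/t^m},\qquad\rho_0=e^{\beta_0(x)/t^m},\qquad m>0,\quad \beta,\beta_0\in C(\Ob),\quad\beta,\beta_0\ge0,
\end{equation}
and we look for conditions which are both necessary and sufficient. The exponent $m=1$, which is that of the Carleman weights used with \eqref{mf} in \cite{MS}, turns out to be critical.
\begin{itemize}
\item Let $m=1$ and $N=1$. Then \eqref{mf} is well-posed if and only if $\beta\le\beta^*$ on $\Ob$, where
\begin{equation}\label{star}
\beta^*(x):=\max_{p\in\Ob}\ \inf_{z\in\omega}\Big\{\beta_0(z)+\frac{D(z,p)^2-D(x,p)^2}{4}\Big\},\qquad D(x,p):=\Big|\int_p^xc^{-1/2}\Big|.
\end{equation}
Moreover, for continuous $\alpha\ge0$, the observation controls $e^{-\alpha/t}y$ in $L^2(Q_T)$ if $\alpha>\beta^*$, and only if $\alpha\ge\beta^*$ (Theorem \ref{th1d}).
\item For $m=1$ and any $N$, both thresholds lie between two functions $\beta_-$ and $\beta_+$ defined by an obstacle problem (Theorem \ref{thN}). For the pair $\rho=e^{\beta/t}$, $\rho_0=t^{3/2}\rho$, with $\beta$ positive and $C^2$, we give a pointwise condition equivalent to well-posedness for all $\omega$ (Corollary \ref{cor}).
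\item For $m\ne1$ and any $N$, the threshold for $\beta$ is explicit (Theorem \ref{thm}). It is the constant $\inf_\omega\beta_0$ if $m>1$. If $m<1$, it is $\beta_0$ on $\overline\omega$, with no restriction elsewhere.
\end{itemize}
Our sufficient conditions contain \cite[Theorem 2.1]{MS}. They also show that $\rho$ may blow up exponentially away from $\omega$ even for the unweighted cost $\rho_0=1$ (Remark \ref{rk1}).

Formulation \eqref{mf} follows the hyperbolic one of \cite{CM} and the one of \cite{MS2} for null controls. In the latter paper, discrete inf-sup constants are computed numerically for an exponential weight independent of $x$. Later work on the reconstruction problem, such as \cite{BO,DSW}, relies on stabilized or least-squares methods in unweighted spaces. We know of no published characterization of the admissible weights in \eqref{mf}.

Our tools have well-known sources. Global Carleman estimates with weights $e^{\beta(x)/t}$ are due to Fursikov and Imanuvilov \cite{FI}, and convex weights in time go back to the work on backward uniqueness \cite{AN,LP}. The sign condition on a commutator, and the wave packets which prove its necessity, are H\"ormander's \cite[Section 28.2]{H}; see \cite{Is} for anisotropic operators. The Gaussian weights of Section \ref{sec1d} were used by Dard\'e and Ervedoza \cite{DE}, with the opposite sign, for the one-dimensional heat equation observed from the boundary. Their estimate and those of \cite{EZ} are the closest antecedents of our stability statements. Formula \eqref{star} is a double envelope in the sense of Lasry and Lions \cite{LL}. The argument specific to this paper combines estimates of both signs into a comparison principle for the weights.

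Section \ref{sec2} reduces well-posedness to an inequality for the adjoint equation and treats $m=1$. Section \ref{sec3} treats $m\neq1$, and Section \ref{sec4} lists what remains open. The general weighted estimates are proved in the Appendix.

\section{Recovering the solution with unbounded weights: the critical rate}\label{sec2}

\subsection{The mixed formulation: a dual criterion}

We write $\|\cdot\|_E$ for the norm of $L^2(E)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(Q_T)$. We fix a smooth $\theta:\mathbb R\to[0,1]$ with $\theta=1$ on $(-\infty,1/2]$ and $\theta=0$ on $[1,\infty)$. We also fix a nonnegative $\phi\in C^2(\Ob)$ equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$. Let
\[
\begin{gathered}
\X:=L^2(0,T;H^2\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega)),\qquad
\X_0:=\{\ph\in\X:\ph(\cdot,0)=\ph(\cdot,T)=0\},\\
\Z:=\{\ph\in\X_0:\Ls\ph=0\text{ a.e. in }Q_T\setminus q_T\},
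\end{gathered}
\]
and let $\X_{loc}$ be the set of functions having the regularity of $\X$ on $(\delta,T)$ for all $\delta>0$. By maximal regularity, $y\mapsto(Ly,y(\cdot,0))$ is an isomorphism from $\X$ onto $L^2(Q_T)\times H_0^1(\Omega)$. For the same reason,
\begin{equation}\label{energy}
\|\ph\|+\|\ph_t\|\le C\|\Ls\ph\|\qquad\forall\ph\in\X_0 .
\end{equation}
We recall the classical observability inequality; see also Remark \ref{rkobs} at the end of the Appendix.

\begin{proposition}[\cite{FI,FZ}]\label{propobs}
For every nonempty open set $\omega'\subset\Omega$ there is $C>0$ such that, for $0<s_1<s_2\le T$ and $y\in\X_{loc}$,
\begin{equation}\label{obs}
\|y(\cdot,s_2)\|_\Omega\le e^{C/(s_2-s_1)}\big(\|y\|_{\omega'\times(s_1,s_2)}+\|Ly\|_{\Omega\times(s_1,s_2)}\big).
\end{equation}
\end{proposition}

The space $\Y_0$ is dense in $\X$, and $\|\cdot\|_\Y\le C\|\cdot\|_\X$. By \eqref{obs} and parabolic regularity, a Cauchy sequence for $\|\cdot\|_\Y$ converges in $\X_{loc}$. Hence $\X\subset\Y\subset\X_{loc}$. We set $\W:=\{y\in\Y:Ly=0\}$.

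We call \eqref{mf} \emph{well-posed} if it has a unique solution whenever $\rho_0^{-1}y_{obs}\in L^2(q_T)$. The next proof shows that this is equivalent to the inf-sup condition, and that otherwise some data admit no solution.

\begin{lemma}\label{dual}
Let $\rho,\rho_0\in\mathcal R$.
\begin{enumerate}
\item Assume that, for some $\kappa>0$,
\begin{equation}\label{crit}
\|\rho\ph\|\le\kappa\|\rho_0\Ls\ph\|\qquad\forall\ph\in\Z .
\end{equation}
Then \eqref{mf} is well-posed, with inf-sup constant at least $(\kappa^2+\eta)^{-1/2}$. Its solution is the unique saddle point of $\frac12\|\rho_0^{-1}(y-y_{obs})\|_{q_T}^2+(\rho^{-1}Ly,\lambda)$, and
\begin{equation}\label{est}
\|y\|_\Y^2+\kappa^{-2}\|\lambda\|^2\le\|\rho_0^{-1}y_{obs}\|^2_{q_T}.
\end{equation}
\item Assume that \eqref{mf} has a solution whenever $\rho_0^{-1}y_{obs}\in L^2(q_T)$. Then there is $C$ such that, for each $f\in\rho L^2(Q_T)$, some $y\in\Y$ satisfies
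\begin{equation}\label{solv}
Ly=f,\qquad\|y\|_\Y\le C\|\rho^{-1}f\|.
\end{equation}
In particular,
\begin{equation}\label{local}
\|\rho u\|\le C\|\rho_0\Ls u\|\qquad\forall u\in C_c^2(q_T).
\end{equation}
\end{enumerate}
\end{lemma}
\Proof Define $Ey:=\rho_0^{-1}y|_{q_T}$ and $By:=\rho^{-1}Ly$ on $\Y$, so that $E^*E+\eta B^*B=I$.

1. We first check that
\begin{equation}\label{impl}
B^*h=E^*g\quad\Longrightarrow\quad\|h\|\le\kappa\|g\|_{q_T}.
\end{equation}
Let $\ph\in\X$ solve $\Ls\ph=\rho_0^{-1}g1_\omega$, $\ph(\cdot,T)=0$. If $B^*h=E^*g$, then for all $y\in\X$
\[
(\rho^{-1}h,Ly)=(\Ls\ph,y)=(\ph,Ly)+\int_\Omega\ph(\cdot,0)\,y(\cdot,0).
\]
Since $Ly$ and $y(\cdot,0)$ are arbitrary, $h=\rho\ph$ and $\ph\in\Z$. Thus \eqref{crit} gives \eqref{impl}.

Given $\lambda\in L^2(Q_T)$, put $w=B^*\lambda$. Then $B^*(\lambda-\eta Bw)=E^*Ew$, whence
\[
\|\lambda\|\le\kappa\|Ew\|_{q_T}+\eta\|Bw\|\le(\kappa^2+\eta)^{1/2}\|B^*\lambda\|_\Y .
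\]
This is the inf-sup condition. As $\|Ey\|_{q_T}=\|y\|_\Y$ on $\W=\ker B$, Brezzi's theorem \cite[Section 4.2]{BBF} gives existence, uniqueness and the saddle point property. The first equation of \eqref{mf} reads $B^*\lambda=E^*g$ with $g=\rho_0^{-1}(y_{obs}-y)$, so that $\|\lambda\|\le\kappa\|g\|_{q_T}$. Testing it with $y$ shows that $g\perp Ey$, and \eqref{est} follows.

2. Let $w\in\W^\perp$, and let $(y,\lambda)$ be a solution for $\rho_0^{-1}y_{obs}=Ew$. Then $y\in\W$ and $y+B^*(\lambda+\eta Bw)=w$. Hence $y\in\W\cap\W^\perp=\{0\}$, and $w$ lies in the range of $B^*$. This range is therefore closed, and so is that of $B$. The range of $B$ is also dense, since it contains the functions of $L^2(Q_T)$ which vanish near $t=0$. So $B$ is onto, and the open mapping theorem gives \eqref{solv}. Finally, \eqref{local} follows from $(f,u)=(y,\Ls u)$ with $f=\rho^2u$. \Fin

\begin{lemma}\label{easy}
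If \eqref{mf} is well-posed with the weights \eqref{weights}, then $\beta\le\beta_0$ on $\overline\omega$.
\end{lemma}
\Proof Otherwise $\beta_0\le A_1<A_2\le\beta$ on a ball $U\subset\omega$, for some constants $A_1,A_2$. Fix $\delta>0$ with $A_1<A_2(1+\delta)^{-m}$ and a nonzero $u\in C_c^\infty(U\times(1,1+\delta))$. Applied to $u(x,t/\tau)$, inequality \eqref{local} gives $e^{A_2/((1+\delta)\tau)^m}\le C\tau^{-1}e^{A_1/\tau^m}$. This is false for small $\tau$. \Fin

\subsection{Arbitrary dimension: subsolutions and supersolutions}

Let $\nu$ be the outward normal. For $\gamma\in C^2(\Ob)$ and $\xi\in\mathbb R^N$ we put $|\xi|_c^2:=c\xi\cdot\xi$, $\partial_c\gamma:=c\nabla\gamma\cdot\nu$, $w_\gamma:=\gamma+|\nabla\gamma|_c^2$ and
\[
h_\gamma[\xi]:=\sum_{j,k}(c\xi)_j\,\partial_j(c\nabla\gamma)_k\,\xi_k-\frac12\sum_{i,j}(c\nabla\gamma\cdot\nabla c_{ij})\,\xi_i\xi_j .
\]
This is the Hessian of $\gamma$ for the metric $c^{-1}$, evaluated at $c\xi$. If $c=I$, it equals $\nabla^2\gamma\,\xi\cdot\xi$. We then define
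\[
\HH_\gamma(x,\xi):=|\xi|_c^2+2h_\gamma[\xi]+|\nabla\gamma|_c^2+2h_\gamma[\nabla\gamma].
\]
A vector $\xi$ is \emph{characteristic} at $x$ if $|\xi|_c^2=w_\gamma(x)$. We say that $\gamma$ is \emph{of type $\pm$} at $x$ if $\pm\HH_\gamma(x,\xi)>0$ for all characteristic $\xi$; the condition is empty if $w_\gamma(x)<0$. By compactness, the type persists under small changes of $x$ and small $C^2$ perturbations of $\gamma$.

\begin{definition}
A function $\gamma\in C^2(\Ob)$ is a \emph{subsolution} if it is of type $+$ on $\Ob$, $\partial_c\gamma\le0$ on $\partial\Omega$, and $\gamma\le\beta_0$ on $\omega$. It is a \emph{supersolution} if it is positive on $\Ob$, is of type $-$ on the compact set
\[
F_\gamma:=\overline{\Omega\setminus\omega}\ \cup\ \{x\in\Ob:\gamma(x)\le\beta_0(x)\},
\]
and satisfies $\partial_c\gamma>0$ on $F_\gamma\cap\partial\Omega$. We denote by $\beta_-$ the pointwise supremum of the subsolutions, and by $\beta_+$ the pointwise infimum of the supersolutions.
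\end{definition}

The functions $\beta_\pm$ depend neither on $d$ nor on $T$. Negative constants are subsolutions, and large multiples of the profiles of \cite{FI} are supersolutions.

\begin{theorem}\label{thN}
Let $\rho,\rho_0$ be given by \eqref{weights} with $m=1$.
\begin{enumerate}
\item If $\beta<\beta_-$ on the support of $\beta$, then \eqref{crit} holds. Hence \eqref{mf} is well-posed and its solution satisfies \eqref{est}.
\item If \eqref{mf} is well-posed, then $\beta\le\beta_+$ on $\Ob$.
\item Let $\alpha\in C(\Ob)$, $\alpha\ge0$. The estimate
\begin{equation}\label{stab}
\|e^{-\alpha/t}y\|\le C\|\rho_0^{-1}y\|_{q_T}\qquad\forall y\in\W
\end{equation}
holds if $\alpha>\beta_+$ on $\Ob$. If it holds, then $\alpha\ge\beta_-$ on $\Ob$.
\end{enumerate}
\end{theorem}
\Proof 1. By compactness, there are finitely many subsolutions $\gamma_j$ such that $\rho\le1+\sum_je^{\gamma_j/t}$. For $\ph\in\Z$, Proposition \ref{adj} gives
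\[
\|e^{\gamma_j/t}\ph\|\le C\|(1+t^{3/2}e^{\gamma_j/t})\Ls\ph\|_{q_T}\le C\|\rho_0\Ls\ph\|.
\]
Together with \eqref{energy}, this is \eqref{crit}.

2. Suppose that $\gamma(x_0)<\beta(x_0)$ for a supersolution $\gamma$. By continuity we may take $x_0\in\Omega$. Then $x_0\in F_\gamma$, for otherwise $x_0\in\omega$ and $\beta_0(x_0)<\gamma(x_0)<\beta(x_0)$, against Lemma \ref{easy}. So $\gamma$ is of type $-$ at $x_0$, and $w_\gamma(x_0)>0$.

Let $U\Subset\Omega$ be a ball around $x_0$ with $\gamma<\beta$ on $\overline U$. Given $u\in C_c^2(U\times(0,T))$, put $f=t^{-3}e^{2\gamma/t}u$. Then $\|\rho^{-1}f\|\le C\|t^{3/2}e^{-\gamma/t}f\|$. By Proposition \ref{state}, the function $y$ provided by \eqref{solv} satisfies
\[
\|e^{-\gamma/t}y\|\le C\|t^{3/2}e^{-\gamma/t}f\|=C\|t^{-3/2}e^{\gamma/t}u\|.
\]
From $(f,u)=(y,\Ls u)$ we deduce that $\|t^{-3/2}e^{\gamma/t}u\|\le C\|e^{\gamma/t}\Ls u\|$, with $C$ independent of $u$. This contradicts Lemma \ref{packet} with the upper sign.

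3. If $\alpha>\beta_+$, there are finitely many supersolutions $\gamma_j$ with $\alpha\ge\min_j\gamma_j$, and \eqref{stab} follows from Proposition \ref{state}.

Conversely, assume \eqref{stab}, and suppose that $\gamma(x_0)>\alpha(x_0)$ for a subsolution $\gamma$. Again we may take $x_0\in\Omega$, and $w_\gamma(x_0)>0$. Lemma \ref{packet}, with the lower sign, gives functions $u_n$ concentrated near $(x_0,\tau_n)$, with $\tau_n\to0$, such that
\[
\|e^{-\gamma/t}u_n\|=1,\qquad\tau_n^{3/2}\|e^{-\gamma/t}Lu_n\|\to0 .
\]
Let $g_n=e^{-2\gamma/t}u_n$. For some $\delta>0$ and large $n$, we have $\|g_n\|\le\|e^{\alpha/t}g_n\|\le e^{-\delta/\tau_n}$. By \eqref{stab} and the Riesz theorem, there are functions $v_n$, vanishing outside $q_T$, such that
\[
\|\rho_0v_n\|\le Ce^{-\delta/\tau_n},\qquad(g_n-v_n,y)=0\quad\forall y\in\W\cap\X .
\]
Let $\ph_n\in\X$ solve $\Ls\ph_n=g_n-v_n$, $\ph_n(\cdot,T)=0$. The orthogonality relation says that $\ph_n(\cdot,0)=0$. Proposition \ref{adj} therefore yields $\|e^{\gamma/t}\ph_n\|\le C\tau_n^{3/2}$. Since $\gamma\le\beta_0$ on $\omega$,
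\[
1=(g_n,u_n)=(\ph_n,Lu_n)+(v_n,u_n)\le C\tau_n^{3/2}\|e^{-\gamma/t}Lu_n\|+\|\rho_0v_n\|\longrightarrow0,
\]
which is absurd. \Fin

\begin{remark}\label{rk1}\rm
Inequality \eqref{crit} is preserved when $\rho$ decreases and $\rho_0$ increases. Hence our sufficient conditions apply to all $\rho,\rho_0\in\mathcal R$ with $\rho\le Ce^{\beta/t^m}$ in $Q_T$ and $e^{\beta_0/t^m}\le C\rho_0$ in $q_T$. The case $\beta=\beta_0=0$ is \cite[Theorem 2.1]{MS}. In the same way, the proofs of the necessary conditions for well-posedness use only $e^{\beta/t^m}\le C\rho$ and $\rho_0\le Ce^{\beta_0/t^m}$.

One always has $\beta_->A:=\inf_\omega\beta_0$ in $\Omega\setminus\overline\omega$, even when $\beta_0=0$. Indeed, given $x_0$ in this set, take a smooth $g$ equal to $-1$ outside a small ball around $x_0$, with $g(x_0)>0$ and with $0$ as a regular value. For $\gamma=A+\eps g$ and $\eps$ small, $\HH_\gamma\ge\frac12(|\xi|_c^2+|\nabla\gamma|_c^2)$. Since $\gamma$ and $\nabla\gamma$ do not vanish together, $\gamma$ is a subsolution.
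\end{remark}

The hypothesis of \cite[Theorem 2.1]{MS} does not involve $\omega$. For weights of the form considered in \cite[Remark 1]{MS}, the optimal hypothesis with this property is the following.

\begin{corollary}\label{cor}
Let $\beta\in C^2(\Ob)$ be positive on $\Ob$, and let $\rho=e^{\beta/t}$, $\rho_0=t^{3/2}\rho$. Then \eqref{mf} is well-posed for every nonempty open set $\omega\subset\Omega$ if and only if
\begin{equation}\label{cond}
\beta\text{ is of type $+$ on }\Ob\qquad\text{and}\qquad\partial_c\beta\le0\text{ on }\partial\Omega .
\end{equation}
If \eqref{mf} is well-posed for one set $\omega$, then $\beta$ is of type $+$ on $\overline\omega$.
\end{corollary}
\Proof Under \eqref{cond}, Proposition \ref{adj} gives \eqref{crit}. If \eqref{mf} is well-posed for some $\omega$, then \eqref{local} and Lemma \ref{packet} give $4\HH_\beta(x,\xi)\ge C^{-2}$ for $x\in\omega$ and characteristic $\xi$. As $w_\beta>0$, this extends to $\overline\omega$ by continuity.

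It remains to obtain the boundary condition from well-posedness for $\omega=\Omega$. Suppose that $\partial_c\beta(x_0)>0$ at some $x_0\in\partial\Omega$. Put
\[
\gamma_0=\beta+\delta\phi-n\phi^2+|x-x_0|^2,
\]
with $\delta>0$ so small that $\partial_c\gamma_0(x_0)>0$. The value and the gradient of $\gamma_0$ at $x_0$ do not depend on $n$, and $h_{\phi^2}[\xi]=2(c\nu\cdot\xi)^2$ at $x_0$. Hence $\HH_{\gamma_0}(x_0,\xi)\le C-4n(\partial_c\gamma_0(x_0))^2$ for characteristic $\xi$. We fix $n$ so that $\gamma_0$ is of type $-$ at $x_0$.

Near $x_0$ we have $\gamma_0-\beta\ge|x-x_0|^2$. We may thus modify $\gamma_0$ away from $x_0$ so that $\gamma_0>\beta$ on $\Ob\setminus\{x_0\}$. The sets $\{\gamma_0-\eps\le\beta\}$ shrink to $x_0$ as $\eps\to0$. So, for small $\eps$, the function $\gamma_0-\eps$ is a supersolution for $\omega=\Omega$ and $\beta_0=\beta$. It lies below $\beta$ at $x_0$, which contradicts item 2 of Theorem \ref{thN}, in view of Remark \ref{rk1}. \Fin

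\subsection{Dimension one: a necessary and sufficient condition}\label{sec1d}

When $N=1$, the obstacle problem can be solved explicitly and the limiting profile itself is admissible.

\begin{theorem}\label{th1d}
Let $N=1$, let $\rho,\rho_0$ be given by \eqref{weights} with $m=1$, and let $\beta^*$ be given by \eqref{star}.
\begin{enumerate}
\item The formulation \eqref{mf} is well-posed if and only if $\beta\le\beta^*$ on $\Ob$. In that case \eqref{crit} and \eqref{est} hold, with $\kappa$ independent of $\beta$ and $\eta$.
\item Let $\alpha\in C(\Ob)$, $\alpha\ge0$. The estimate \eqref{stab} holds if $\alpha>\beta^*$ on $\Ob$, and fails if $\alpha<\beta^*$ at some point.
\end{enumerate}
\end{theorem}
\Proof We use the $C^2$ coordinate $r=\int^xc^{-1/2}$, in which $\Omega=(0,\ell)$ and $D$ is the usual distance. A direct computation gives
\[
\HH_\gamma=(1+2\gamma_{rr})(|\xi|_c^2+\gamma_r^2),\qquad\Ls u=-u_t-u_{rr}-b\,u_r+du,
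\]
where $b=\frac12(\log c)_r$ is continuous. For $p\in[0,\ell]$ let
\[
R(p):=\inf_{z\in\omega}\Big\{\beta_0(z)+\frac{(z-p)^2}4\Big\},\qquad\gamma_p(r):=R(p)-\frac{(r-p)^2}4 .
\]
Then $R$ is bounded and nonnegative, $\gamma_p\le\beta_0$ on $\omega$, and $\beta^*=\max_p\gamma_p\ge0$.

\smallskip\noindent{\bf a) The inequality $\beta^*\le\beta_-$.} Let $\gamma=\gamma_p+\frac\eps4((r-p)^2-\ell^2)$. Then $\gamma\le\gamma_p$, $\partial_c\gamma\le0$ and $\HH_\gamma=\eps(|\xi|_c^2+\gamma_r^2)$. For characteristic $\xi$, the last quantity vanishes only if $r=p$ and $\gamma(p)=0$, which is excluded for small $\eps>0$. Thus $\gamma$ is a subsolution, and we let $\eps\to0$.

\smallskip\noindent{\bf b) The inequality $\beta_+\le\beta^*$.} Fix $r_0\in[0,\ell]$ and $\eps>0$. Choose a finite set $\omega_1\subset\omega$ such that the function $R_1$, defined like $R$ with $\omega_1$ in place of $\omega$, satisfies $R_1\le R+\eps$. Let $p$ maximize $R_1(p)-(r_0-p)^2/4$ over $[0,\ell]$, and put $\pi(r)=R_1(p)-(r-p)^2/4$. Then $\pi(r_0)\le\beta^*(r_0)+\eps$.

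The maximized function is the minimum over $z\in\omega_1$ of affine functions of $p$ with slopes $(r_0-z)/2$. The active points $z$ are those where $\pi(z)=\beta_0(z)$. Hence there is an active point $z_2\ge r_0$ if $p<\ell$, and an active point $z_1\le r_0$ if $p>0$. We set $z_2=\ell$ if $p=\ell$, and $z_1=0$ if $p=0$. In all cases $\pi(z_i)\ge0$, so that $\pi\ge0$ on $[z_1,z_2]$.

Let $p'=-1$ if $p=0$, $p'=\ell+1$ if $p=\ell$, and $p'=p$ otherwise. Near $[z_1,z_2]$ we define
\[
\gamma=\pi+\eps-\frac{\eps\,(r-p')^2}{2(\ell+1)^2}.
\]
There $\gamma>0$ and $\gamma_{rr}<-1/2$. Moreover $\gamma>\beta_0$ near each active point, and $\partial_c\gamma(p)>0$ if $p\in\{0,\ell\}$.

If $p<\ell$, we continue $\gamma$ to the right of $z_2$ by $M-(r-\ell-1)^2$, with $M>\max\beta_0+(\ell+1)^2$. The two functions are glued by a partition of unity in an interval $[z_2,z_2+\delta]\subset\omega$ on which both exceed $\beta_0$. If $p>0$, we proceed likewise to the left of $z_1$ with $M-(r+1)^2$. The gluing intervals do not meet $F_\gamma$. Elsewhere $\gamma$ is positive and of type $-$, and $\partial_c\gamma>0$ at both ends of $\Omega$. So $\gamma$ is a supersolution, and $\gamma(r_0)\le\beta^*(r_0)+2\eps$.

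By Theorem \ref{thN}, steps a) and b) prove item 2 and the necessity in item 1. It remains to prove \eqref{crit} for $\beta=\beta^*$.

\smallskip\noindent{\bf c) An estimate for the limiting profiles.} We claim that there are $t_0\in(0,\min(1,T))$ and $C$, independent of $p$ and depending on $d$ only through a bound for $\|d\|_{L^\infty}$, such that
\begin{equation}\label{limit}
R(p)\,\sup_r\int_0^Te^{2\gamma_p(r)/t}u(r,t)^2\,dt\le C\|t\,e^{\gamma_p/t}\Ls u\|^2
\end{equation}
for all $u\in\X$ with compact support in $\Ob\times(0,t_0]$. In this step the norms are taken for the equivalent measure $dr\,dt$.

Choose a smooth function $b_1$ with $|b-b_1|\le\eps$, and put $\sigma=\exp(\frac12\int_0^rb_1)$ and $v=t\,e^{\gamma_p/t}\sigma u$. Then
\begin{equation}\label{split}
t\,e^{\gamma_p/t}\sigma\Ls u=Sv+Gv+e,\qquad Sv:=-v_{rr}-\frac{R(p)}{t^2}v,\qquad Gv:=-v_t-\frac{r-p}{t}v_r+\frac{v}{2t},
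\end{equation}
where $|e|\le\eps(|v_r|+\ell|v|/t)+C_\eps|v|$. Integrations by parts give
\[
2(Sv,Gv)=\int_0^T\frac1t\Big[(r-p)v_r^2\Big]_{r=0}^{r=\ell}dt\ge0,\qquad
(Gv,v/t)=\frac12\|v/t\|^2,\qquad
\|v_r\|^2=(Sv,v)+R(p)\|v/t\|^2 .
\]
Consequently $\|Sv\|+\|v/t\|+\|v_r\|\le C_0\|Sv+Gv\|$, where $C_0$ depends only on $\max R$. We take $\eps$ small, and then $t_0$ small, to absorb $e$. This yields
\[
\|Sv\|+\|v/t\|+\|v_r\|\le C\|t\,e^{\gamma_p/t}\Ls u\|.
\]
Finally, the function $J(r):=\int_0^T(v_r^2+R(p)v^2/t^2)\,dt$ satisfies $J'=-2\int_0^Tv_r\,Sv\,dt$. Hence $\sup J\le\ell^{-1}\int_0^\ell J+2\|v_r\|\|Sv\|$, and \eqref{limit} follows.

\smallskip\noindent{\bf d) Conclusion.} Let $\ph\in\Z$. Fix $r$ and choose $p$ with $\gamma_p(r)=\beta^*(r)$, so that $\beta^*(r)\le R(p)$. Assume first that $R(p)>0$, and put $\tau=\min(R(p),t_0)$. Note that $R(p)/\tau$ is bounded independently of $p$.

We extend $\ph$ and $d$ by zero for $t<0$ and apply \eqref{limit} to $u=\theta(t/\tau)\ph(\cdot,t-\eps)$, with the potential $d(\cdot,t-\eps)$. We have $\gamma_p/(t+\eps)\le\beta_0/t$ on $\omega$, and $\|\ph\|_{\Omega\times(0,\tau)}\le\tau\|\ph_t\|$ because $\ph(\cdot,0)=0$. By \eqref{energy}, the norm on the right of \eqref{limit} is thus at most
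\[
C\tau\|\rho_0\Ls\ph\|+Ce^{2R(p)/\tau}\|\ph\|_{\Omega\times(0,\tau)}\le C\tau\|\rho_0\Ls\ph\|.
\]
We let $\eps\to0$ by Fatou's lemma and use $\tau^2\le R(p)$. For $t\ge\tau/2$, the weight $e^{\beta^*(r)/t}$ is uniformly bounded. Therefore
\[
\int_0^Te^{2\beta^*(r)/t}\ph(r,t)^2\,dt\le C\|\rho_0\Ls\ph\|^2+C\int_0^T\ph(r,t)^2\,dt,
\]
with $C$ independent of $r$. If $R(p)=0$, then $\beta^*(r)=0$ and this inequality is trivial. Integrating in $r$ and using \eqref{energy}, we obtain \eqref{crit}. \Fin

\begin{remark}\rm
Let $\Omega=(0,1)$, $c=1$, $\omega=(x_1,x_2)$, and let $\beta_0=A\ge0$ be constant. Then
\[
\beta^*(x)=A+\tfrac14\big(x_1^2-x^2\big)_++\tfrac14\big((1-x_2)^2-(1-x)^2\big)_+ .
\]
\end{remark}

\begin{remark}\label{rkball}\rm
Let $N\ge2$, $c=I$ and let $\Omega$ be convex. Define $\beta^*$ by \eqref{star} with the Euclidean distance. Step a) applies with $\ell=\operatorname{diam}\Omega$ and gives $\beta^*\le\beta_-$. So \eqref{mf} is well-posed if $\beta<\beta^*$ on the support of $\beta$.

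This is sharp when $\beta_0=A$ is constant and $\omega=\Omega\setminus\overline B$, where $B\Subset\Omega$ is a ball with centre $p$ and radius $r_0$. Indeed, the function $A+\eps+\frac{1+\eps}4(r_0^2-|x-p|^2)$, glued to the constant $A+\eps$ just outside $\overline B$, is a supersolution. Hence $\beta_+\le A+\frac14(r_0^2-|x-p|^2)_+\le\beta^*\le\beta_-$.
\end{remark}

\section{Recovering the solution with unbounded weights: the other rates}\label{sec3}

For $m\ne1$ the diffusion no longer enters the answer, which is the same in all dimensions.

\begin{theorem}\label{thm}
Let $N\ge1$ and let $\rho,\rho_0$ be given by \eqref{weights}.
\begin{enumerate}
\item Let $m>1$. Then \eqref{mf} is well-posed if and only if $\max_{\Ob}\beta\le\inf_\omega\beta_0$.
\item Let $0<m<1$. If \eqref{mf} is well-posed, then $\beta\le\beta_0$ on $\overline\omega$. This inequality is sufficient if it is strict on $\overline\omega$. It is also sufficient if $\overline\omega\subset\Omega$ and $\beta$ is positive and of class $C^2$ on $\Ob$.
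\end{enumerate}
Under each of these sufficient conditions, \eqref{crit} and \eqref{est} hold.
\end{theorem}
\Proof 1. Let $A=\max\beta\le\inf_\omega\beta_0$. Then \eqref{crit} follows from \eqref{energy} if $A=0$, and from Proposition \ref{adj} with $\gamma=A$ if $A>0$.

Conversely, let \eqref{mf} be well-posed. Suppose that $\beta_0\le A_1$ on a ball $\omega'\subset\omega$ and that $\beta\ge A_2>A_1$ on a ball $U\subset\Omega$. Fix $\delta\in(0,1/2)$ with $A_1(1-\delta)^{-m}<A_2(1+\delta)^{-m}$, and fix $g\in C_c^\infty(U)$ with $\|g\|_\Omega=1$. For small $\tau$, let $y$ be given by \eqref{solv} for
\[
f=(\delta\tau)^{-1}g(x)\,1_{(\tau,(1+\delta)\tau)}(t).
\]
Then $\|y\|_{\omega'\times((1-\delta)\tau,T)}\le Ce^{-\eps/\tau^m}$, for some $\eps>0$ independent of $\tau$. The source vanishes on $((1-\delta)\tau,\tau)$ and on $((1+\delta)\tau,2\tau)$. Applying \eqref{obs} on these two intervals, we get
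\[
\|y(\cdot,\tau)\|_\Omega+\|y(\cdot,2\tau)\|_\Omega\le Ce^{C/\tau-\eps/\tau^m}\longrightarrow0\qquad\text{as }\tau\to0 .
\]
On the other hand, $f$ has norm one in $L^1(0,T;L^2(\Omega))$. The energy estimate therefore bounds $\|y(\cdot,t)\|_\Omega$ on $[\tau,2\tau]$, uniformly in $\tau$. Testing $Ly=f$ with $g$ gives $\int_\Omega(y(\cdot,2\tau)-y(\cdot,\tau))\,g=1+O(\tau)$, a contradiction.

2. Necessity is Lemma \ref{easy}. For sufficiency, by Proposition \ref{adj}, we need a positive $\gamma\in C^2(\Ob)$ with $\gamma\ge\beta$ on $\Ob$, $\gamma\le\beta_0$ on $\omega$ and $\partial_c\gamma\le0$.

If $\beta+3\eps\le\beta_0$ on $\overline\omega$, we choose a smooth $\gamma_1$ with $\beta+\eps\le\gamma_1\le\beta+2\eps$, and we take $\gamma=\gamma_1+\eps\tanh(n\phi)$ with $n$ large. In the second case we take $\gamma=\chi\beta+(1-\chi)\max\beta$, where $\chi\in C_c^\infty(\Omega;[0,1])$ equals $1$ on $\omega$. \Fin

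\section{Concluding remarks and open questions}\label{sec4}

In one dimension and for $m=1$, a single function governs both unknowns of \eqref{mf}. In the weighted $L^2$ sense of Theorem \ref{th1d}, the adjoint state $\rho^{-1}\lambda$ decays at least like $e^{-\beta^*/t}$, while the state grows at most like $e^{(\beta^*+\eps)/t}$ for any $\eps>0$. Once $\rho_0$ is chosen, $e^{\beta^*/t}$ is the largest weight of the form $e^{\beta/t}$ that can be put on the equation.

The picture is not complete. For $m=1$, $N\ge2$ and a fixed set $\omega$, we obtain the exact threshold only when the two bounds of Theorem \ref{thN} meet, as in Remark \ref{rkball}. In general the characteristic vectors form a sphere on which $\HH_\gamma$ may change sign, and we do not know whether the threshold is independent of $d$. We have not treated the equality case in item 2 of Theorem \ref{th1d}, nor the equality case for $m<1$ beyond the smooth situation of Theorem \ref{thm}. The first order system of \cite[Section 3]{MS} and the discretization of \eqref{mf} are also outside the scope of this paper.

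\appendix
\section{Appendix: Weighted estimates for the parabolic operator and its adjoint}

We put $L_+:=\Ls$ and $L_-:=L$. Given $\psi\in C^2(\Ob\times(0,T))$, let
\[
X:=2c\nabla\psi,\qquad W:=|\nabla\psi|_c^2-\psi_t,\qquad Sv:=-\nabla\cdot(c\nabla v)-Wv,\qquad Kv:=-v_t+X\cdot\nabla v .
\]
Then
\begin{equation}\label{conj}
e^{\pm\psi}L_\pm(e^{\mp\psi}v)=Sv\pm Kv+\big(d\pm\tfrac12\nabla\cdot X\big)v,
\end{equation}
and the definition of $h_\psi$ gives $X\cdot\nabla|\nabla\psi|_c^2=4h_\psi[\nabla\psi]$.

Let $v\in\X$ vanish near $t=0$ and $t=T$. Rellich's identity, obtained by integrating by parts for $v\in\Y_0$ and then by density, reads
\[
2(Sv,Kv)=\iint_{Q_T}\Big\{4h_\psi[\nabla v]+(KW)v^2-(\nabla\cdot X)\big(|\nabla v|_c^2-Wv^2\big)\Big\}-\iint_{\Sigma_T}(X\cdot\nu)|\nabla v|_c^2 .
\]
Assume that $\pm X\cdot\nu\le0$ on the part of $\Sigma_T$ which meets the support of $v$. Let $\mu$ and $\nabla\mu$ be continuous. From $\|Sv\pm Kv+\mu v\|^2\ge2(Sv,\pm Kv+\mu v)$ we obtain
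\begin{equation}\label{basic}
\begin{aligned}
\|Sv\pm Kv+\mu v\|^2\ge\iint_{Q_T}\Big\{&\pm\big(4h_\psi[\nabla v]+(KW)v^2\big)\\
&+(2\mu\mp\nabla\cdot X)\big(|\nabla v|_c^2-Wv^2\big)+2v\,c\nabla v\cdot\nabla\mu\Big\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{carl}
Let $\gamma\in C^2(\Ob)$, let $F\subset\Ob$ be compact and let $k_1\ge1$. Assume that $k\gamma$ is of type $\pm$ on $F$ for all $k\in[1,k_1]$, and that $\pm\partial_c\gamma\le0$ on $F\cap\partial\Omega$. There are positive constants $t_0<T$, $\eps_0$ and $C$, depending on $d$ only through a bound for $\|d\|_{L^\infty}$, with the following property. If $\psi=k(t)\gamma(x)/t$, where $k$ is of class $C^2$, $1\le k\le k_1$ and $t|k'|+t^2|k''|\le\eps_0$, then
\[
\|e^{\pm\psi}u\|\le C\|t^{3/2}e^{\pm\psi}L_\pm u\|
\]
for all $u\in\X$ with compact support in $F\times(0,t_0]$.
\end{lemma}
\Proof For $(x,k)\in F\times[1,k_1]$, put $g=k\gamma$ and $e_g=2w_g+2|\nabla g|_c^2+4h_g[\nabla g]$. Then $4h_g[\xi]+e_g=2\HH_g$ for characteristic $\xi$. Consider the quadratic form
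\[
\mathcal Q_\sigma(\xi,s):=\pm\big(4h_g[\xi]+e_gs^2\big)+\sigma\big(|\xi|_c^2-w_gs^2\big),\qquad(\xi,s)\in\mathbb R^{N+1},
\]
and let $\Lambda$ be the minimum of $\pm4h_g[\xi]$ over $|\xi|_c=1$. The form is positive definite if and only if $\sigma>-\Lambda$ and $\pm e_g-\sigma w_g>0$. If $w_g<0$, any large $\sigma$ will do. If $w_g\ge0$, the hypothesis says that $\Lambda w_g\pm e_g>0$, and any $\sigma$ slightly above $-\Lambda$ will do.

Positivity is an open condition, and it is convex in $\sigma$. A partition of unity thus gives a smooth function $\mu_0(x,k)$ such that $\mathcal Q_\sigma$ is uniformly positive definite on $F\times[1,k_1]$ for $\sigma=2\mu_0\mp2\nabla\cdot(c\nabla g)$.

We apply \eqref{basic} with $v=t^{3/2}e^{\pm\psi}u$ and $\mu=\mu_0(x,k(t))/t$. With $g=k(t)\gamma$, we have
\[
th_\psi=h_g,\qquad t^2W=w_g+O(\eps_0),\qquad t^3KW=e_g+O(\eps_0).
\]
So the integrand equals $t^{-1}\mathcal Q_\sigma(\nabla v,v/t)+O(\eps_0)t^{-3}v^2+O(t^{-1})|v||\nabla v|$. For small $\eps_0$ and $t_0$, it is at least $C^{-1}t^{-3}v^2$. By \eqref{conj},
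\[
Sv\pm Kv+\mu v=t^{3/2}e^{\pm\psi}L_\pm u+O(t^{-1})v,
\]
and the last term is absorbed for small $t_0$. \Fin

The next estimates assume no decay of $\ph$ at $t=0$ beyond $\ph(\cdot,0)=0$.

\begin{proposition}\label{adj}
Let $\gamma\in C^2(\Ob)$ satisfy $\partial_c\gamma\le0$ on $\partial\Omega$.
\begin{enumerate}
\item If $\gamma$ is of type $+$ on $\Ob$, then $\|e^{\gamma/t}\ph\|\le C\|(1+t^{3/2}e^{\gamma/t})\Ls\ph\|$ for all $\ph\in\X_0$.
\item Let $\gamma>0$ on $\Ob$ and $m>0$. If $m<1$ or if $\gamma$ is constant, then $\|e^{\gamma/t^m}\ph\|\le C\|e^{\gamma/t^m}\Ls\ph\|$ for all $\ph\in\X_0$.
\end{enumerate}
\end{proposition}
\Proof Let $\psi=\gamma/t$, $j=3/2$ in the first case, and $\psi=\gamma/t^m$, $j=0$ in the second. We first show that, for small $t_0$,
\begin{equation}\label{short}
\|e^\psi u\|\le C\|t^je^\psi\Ls u\|\qquad\text{for $u\in\X$ with compact support in }\Ob\times(0,t_0].
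\end{equation}
In the first case this is Lemma \ref{carl} with $k_1=1$. In the second case we take $v=e^\psi u$ and $\mu=1/(2t)$ in \eqref{basic}. The integrand is
\[
\big(t^{-1}+O(t^{-m})\big)|\nabla v|_c^2+\big(m^2\gamma\,t^{-m-2}+O(t^{-2m-1})\big)v^2 .
\]
The $O$-terms are absent if $\gamma$ is constant, and they are of lower order if $m<1$. Since $Sv+Kv+\mu v=e^\psi\Ls u+O(t^{-1})v$, inequality \eqref{short} follows. In both cases the constants depend on $d$ only through a bound for $\|d\|_{L^\infty}$.

Now let $\ph\in\X_0$, and extend $\ph$ and $d$ by zero for $t<0$. We apply \eqref{short} to $\theta(t/t_0)\ph(\cdot,t-\eps)$, with the potential $d(\cdot,t-\eps)$. For fixed $x$, the derivative of $s\mapsto s^je^{\psi(x,s)}$ can change sign only from negative to positive. The maximum of this function on $[t,T]$ is thus attained at an endpoint, and is at most $C(1+t^je^{\psi(x,t)})$. Hence
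\[
\|e^{\psi(\cdot,\,t+\eps)}\ph\|_{\Omega\times(0,t_0/2-\eps)}\le C\|(1+t^je^\psi)\Ls\ph\|+C\|\ph\|.
\]
We conclude by Fatou's lemma and \eqref{energy}, since $e^\psi$ is bounded for $t\ge t_0/2$. \Fin

In the same spirit, the estimate for the state makes no assumption on the growth of $y$ outside $q_T$.

\begin{proposition}\label{state}
If $\gamma$ is a supersolution, then
\[
\|e^{-\gamma/t}y\|\le C\big(\|t^{3/2}e^{-\gamma/t}Ly\|+\|e^{-\beta_0/t}y\|_{q_T}\big)\qquad\forall y\in\X_{loc}.
\]
\end{proposition}
\Proof We may assume that the sum in parentheses is at most $1$. By \eqref{obs} on $(t/2,t)$,
\begin{equation}\label{rough}
\|y(\cdot,t)\|_\Omega\le e^{C_1/t}\qquad(0<t\le T),
\end{equation}
with $C_1$ independent of $y$. Let $F$ be a compact neighbourhood of $F_\gamma$ in $\Ob$ such that $\gamma$ is of type $-$ on $F$ and $\partial_c\gamma>0$ on $F\cap\partial\Omega$.

We claim that $k\gamma$ is of type $-$ on $F$ for all $k\ge1$. At a point of $F$, let $\Lambda$ be the maximum of $h_\gamma[\xi]$ over $|\xi|_c=1$, and let $P=|\nabla\gamma|_c^2$. The maximum of $\HH_{k\gamma}$ over its characteristic vectors is $k^3\Phi(1/k)$, where
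\[
\Phi(s):=(s+2\Lambda)(s\gamma+P)+sP+2h_\gamma[\nabla\gamma].
\]
The function $\Phi$ is convex and $\Phi(1)<0$. If $\Lambda\le0$, then $\Phi(0)\le4\Lambda P\le0$. If $\Lambda>0$, then $\Phi(0)\le\Phi(1)$. In both cases $\Phi<0$ on $(0,1]$, which proves the claim.

Let $\chi\in C^\infty(\Ob;[0,1])$ be supported in $F$ and equal to $1$ near $F_\gamma$. The set $\Omega\setminus F_\gamma$ is contained in $\omega$, and $\gamma>\beta_0$ there. Therefore
\begin{equation}\label{cacc}
\|e^{-\gamma/t}y\|_{(\Omega\setminus F_\gamma)\times(0,T)}\le1,\qquad\|t^{3/2}e^{-\gamma/t}\nabla y\|_{\operatorname{supp}\nabla\chi\times(0,T)}\le C .
\end{equation}
The second bound is Caccioppoli's inequality. To obtain it, multiply $Ly$ by $\chi_1^2t^3e^{-2\gamma/t}(1-\theta(t/\tau))y$, where the smooth function $\chi_1(x)$ vanishes near $F_\gamma$ and equals $1$ on $\operatorname{supp}\nabla\chi$. Then integrate by parts, use the first bound and let $\tau\to0$.

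Fix $k_1\ge1$ with $k_1\min\gamma>C_1$. Fix a smooth $\zeta:\mathbb R\to[1,k_1]$ equal to $k_1$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For small $\eps$, the function $k(t)=\zeta(\eps\log t)$ is allowed in Lemma \ref{carl}. We apply that lemma, with the lower sign, to
\[
u=\chi(x)\,\theta(t/t_0)\,(1-\theta(t/\tau))\,y .
\]
Since $\psi=k_1\gamma/t$ near $t=0$, the term containing $\theta'(t/\tau)$ tends to zero with $\tau$, by \eqref{rough}. Since $\psi\ge\gamma/t$, the other terms on the right are bounded independently of $\tau$ and $\eps$, by \eqref{rough} and \eqref{cacc}. We let $\tau\to0$ and then $\eps\to0$, so that $k\to1$ pointwise. Fatou's lemma gives $\|e^{-\gamma/t}\chi y\|_{\Omega\times(0,t_0/2)}\le C$. The rest of $Q_T$ is covered by \eqref{rough} and \eqref{cacc}. \Fin

The last lemma adapts H\"ormander's construction \cite[Section 28.2]{H} to the weights $e^{\pm\gamma/t}$.

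\begin{lemma}\label{pack}\label{packet}
Let $\gamma\in C^2(\Ob)$, let $x_0\in\Omega$ and let $\xi_0\ne0$ be characteristic at $x_0$. There are $\tau_n\to0^+$ and real functions $u_n\in C_c^2(Q_T)$, supported in $\{|x-x_0|+|t/\tau_n-1|\le1/n\}$, such that
\[
\|e^{\pm\gamma/t}u_n\|=1,\qquad\limsup_{n\to\infty}\tau_n^3\|e^{\pm\gamma/t}L_\pm u_n\|^2\le\max\{\pm4\HH_\gamma(x_0,\xi_0),0\}.
\]
\end{lemma}
\Proof Let $Y=2c\nabla\gamma$ and $\sigma_0=Y(x_0)\cdot\xi_0$. We use the variables $z=\tau^{-1/2}(x-x_0)$ and $s=\tau^{-3/2}(t-\tau)$. For $a\in C_c^\infty(\mathbb R^{N+1};\mathbb C)$, we take
\[
u=e^{\mp\gamma/t}e^{i\Theta}a(z,s),\qquad\Theta=\frac{\xi_0\cdot(x-x_0)}{\tau}+\frac{\sigma_0(t-\tau)}{\tau^2}.
\]
The $C^1$ functions
\[
p_1(x,r)=c(x)\xi_0\cdot\xi_0-\frac{w_\gamma(x)}{r^2},\qquad p_2(x,r)=\pm\Big(\frac{Y(x)\cdot\xi_0}{r}-\sigma_0\Big)
\]
vanish at $(x_0,1)$. Let $\Lambda_1(z,s)$ and $\Lambda_2(z,s)$ be their differentials at that point. In \eqref{conj}, the coefficient of $e^{i\Theta}a$ is $\tau^{-2}(p_1+ip_2)(x,t/\tau)+O(\tau^{-1})$. Hence, uniformly as $\tau\to0$,
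\[
\tau^{3/2}e^{-i\Theta}e^{\pm\gamma/t}L_\pm u\longrightarrow Ma:=(V_1+iV_2)a+(\Lambda_1+i\Lambda_2)a,
\]
where $V_1=\pm(-\partial_s+Y(x_0)\cdot\nabla_z)$ and $V_2=-2c(x_0)\xi_0\cdot\nabla_z$. By the definition of $h_\gamma$,
\[
A:=V_1\Lambda_1+V_2\Lambda_2=\mp\big(2w_\gamma+Y\cdot\nabla w_\gamma+4h_\gamma[\xi_0]\big)(x_0)=\mp2\HH_\gamma(x_0,\xi_0).
\]

The constant vector fields $V_1,V_2$ are independent. There are thus linear coordinates $(\zeta,z')\in\mathbb C\times\mathbb R^{N-1}$ in which
\[
M=\partial_{\overline\zeta}+\alpha_1\zeta+\alpha_2\overline\zeta+\Lambda'(z'),
\]
with $\Lambda'$ linear. Here $\alpha_1=(V_1-iV_2)(\Lambda_1+i\Lambda_2)$ has real part $A$. For $\delta>0$, let
\[
a=\exp\big(-(\delta+i\operatorname{Im}\alpha_1)|\zeta|^2-i\operatorname{Im}(\alpha_2\overline\zeta^{\,2})\big)\,a_1(z').
\]
Then $Ma=((A-\delta)\zeta+\Lambda'(z'))a$. As the support of $a_1$ shrinks to the origin, the quotient $\|Ma\|_{L^2}^2/\|a\|_{L^2}^2$ tends to $(A-\delta)^2/(2\delta)$. The infimum of this number over $\delta>0$ is $\max\{-2A,0\}$.

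Truncation gives compactly supported amplitudes $a$ whose quotients approach this infimum. For each of them we take $\tau$ small enough. Since $L_\pm$ is real, either the real or the imaginary part of $u$ has a quotient no larger than that of $u$, and we normalize it. \Fin

\begin{remark}\label{rkobs}\rm
Proposition \ref{propobs} is often stated for smoother coefficients. Inequality \eqref{basic} shows that the classical proof needs only $c\in C^1$. By \cite[Lemma 1.1]{FI}, there is $\phi_0\in C^2(\Ob)$, positive in $\Omega$ and zero on $\partial\Omega$, without critical points outside a ball $\omega''\Subset\omega'$. Let $\gamma=1+\max e^{n\phi_0}-e^{n\phi_0}$. For large $n$, we have $h_\gamma[\xi]+h_\gamma[\nabla\gamma]<0$ on $\Ob\setminus\omega''$ whenever $|\xi|_c=|\nabla\gamma|_c$. Take $\psi=\vartheta\gamma$ with $\vartheta=k/(t-s_1)+k/(s_2-t)$. Then
\[
W=\vartheta^2\big(|\nabla\gamma|_c^2+O(1/k)\big),\qquad KW=\vartheta^3\big(4h_\gamma[\nabla\gamma]+O(1/k)\big).
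\]
The proof of Lemma \ref{carl}, with $\vartheta$ in place of $1/t$, gives $\|\vartheta^{3/2}e^{-\psi}u\|\le C\|e^{-\psi}Lu\|$ on $\Omega\times(s_1,s_2)$ for $u$ vanishing on $\omega''$. The constants $k$ and $C$ do not depend on $s_1,s_2$. A cut-off in $\omega'$, Caccioppoli's inequality and the energy estimate then lead to \eqref{obs}.
\end{remark}

\end{document}
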